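# Weak Acyclicity in Random Stochastic Games with Many Decision Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Q-learning is known to reach a deterministic equilibrium in weakly acyclic stochastic games. We ask how common such games are. In a random single-stage game with many decision makers, the probability of weak acyclicity tends to $1-1/e$, and one might expect each additional state to lower it. We study discounted games with independent Gaussian costs and independent uniformly distributed transition probabilities. With two or more states, the probability tends to one if the decision sets are large relative to the state set, or if the discount factor is small but positive. The game then has exponentially many deterministic equilibria, and best replies lead from every other deterministic joint policy to each of them. If instead the state set is large relative to the decision sets and the discount factor is close to one, the probability tends to zero, although equilibria remain abundant. Every obstruction to convergence then involves only a bounded number of decision makers.

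## I. Introduction

This paper is concerned with the size of the class of weakly acyclic stochastic games. Arslan and Yüksel [1] introduced this class, extending the single-stage notion in [2]. They showed that decision makers (DMs) who observe only the state and their own decisions and costs can learn a deterministic equilibrium in every such game with communicating states. Their main examples, teams and potential games, have aligned objectives. We ask whether weak acyclicity should be expected when the objectives are unrelated.

For single-stage games, the question is well understood. The study of pure equilibria under independent, continuously distributed costs goes back to [3], [4]. As the number of DMs grows, the number of pure equilibria converges in law to a Poisson variable with mean one [5]. Johnston, Savery, Scott and Tarbush [7], strengthening a result in [6], proved that if a pure equilibrium exists, then with probability tending to one every non-equilibrium profile has a best reply path to every pure equilibrium. See [8] for large decision sets. Thus the probability of weak acyclicity tends to $1-1/e$, and asymptotically the only obstruction is the absence of an equilibrium. Many equilibria appear when the model is changed by adding positive correlation between costs [5] or ties [6].

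For stochastic games, generic properties of randomized equilibria are studied in [9], and a relaxation of weak acyclicity is developed in [10]. We know of no earlier estimate of the probability of weak acyclicity. There is an obvious guess. If the transitions among $S$ states do not depend on the decisions, a deterministic equilibrium requires a pure equilibrium at every state, an event with limiting probability $(1-1/e)^S$.

We show that controlled transitions behave differently in two ways. First, deterministic equilibria can be exponentially numerous, and weak acyclicity asymptotically certain, with independent costs and no ties. Second, the conclusion of [7] can fail with probability tending to one. For a fixed, sufficiently large number of states, both behaviors occur as the discount factor varies.

Two borrowed ideas are used in the proofs. Equilibria are found by a version of the multivariate covering lemma of network information theory [11, Ch. 8]. Nearby joint policies are connected through many independent short paths, as in [7], [12]. The additional difficulty here is that distinct joint policies share their data at every state where they agree.

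The model is given in §II. In §III we identify parameters for which almost all games are weakly acyclic, and in §IV we treat the failure of weak acyclicity. An example is worked out in §V, and §VI contains final remarks. The proofs are in the appendices.

## II. Random Stochastic Games

### A. Discounted Stochastic Games

There are $N$ DMs, a state set $\mathbb X=\{1,\dots,S\}$ with $S\ge2$, and a discount factor $\beta\in(0,1)$. Each DM has the decision set $\mathbb U=\{1,\dots,m\}$, where $m\ge2$. Each *pair* $(x,u)\in\mathbb X\times\mathbb U^N$ carries a cost $c^i(x,u)$ for every DM$^i$, and a distribution $P[\,\cdot\,|x,u]$ of the next state, called its *row*.

All policies are deterministic and stationary, so a joint policy is a map $\pi:\mathbb X\to\mathbb U^N$. The cost of DM$^i$ from state $x$ is
$$J^i_x(\pi)=E_x\sum_{t\ge0}\beta^tc^i(x_t,\pi(x_t)).$$
A *best reply* to $\pi^{-i}$ minimizes $J^i_x(\cdot,\pi^{-i})$ for all $x$ simultaneously. We call DM$^i$ *content* at $\pi$ if $\pi^i$ is a best reply, and *discontent* otherwise. The set $\Pi_{\rm eq}$ of deterministic equilibria consists of the joint policies at which every DM is content.

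### B. Weak Acyclicity

The following notions are from [1]. A *strict better reply* of DM$^i$ at $\pi$ is a policy that increases none of the costs $J_x^i$ and decreases at least one. A *strict best reply* is a strict better reply that is also a best reply.

**Definition 1.** A *strict best (better) reply path* is a sequence of joint policies in which, at each step, one DM switches to a strict best (better) reply. In a *multi-DM* path, several DMs may make such switches at once. A game is *weakly acyclic* under a given type of replies if a path of that type leads from every joint policy to $\Pi_{\rm eq}$.

Of these four notions, weak acyclicity under strict best replies is the strongest, and weak acyclicity under multi-DM strict better replies is the weakest.

### C. The Random Model

**Assumption 1.** Every cost is standard normal, every row is uniformly distributed on the probability simplex, and all costs and rows are independent.

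The game is drawn once and then held fixed. The parameters $S,m,\beta$ do not vary with $N$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. We write $F$ and $f$ for the standard normal distribution function and density, and $\psi:=-\log(1-F)$. The symbol $E_p$ denotes expectation over a uniformly distributed row $p$.

The *$i$-line* through $(x,u)$ consists of the $m$ pairs obtained by varying $u^i$. The best reply of DM$^i$ at $\pi$ depends only on the rows and the costs $c^i$ on the $i$-lines through the $S$ *on-path* pairs $(x,\pi(x))$. The other pairs on these lines are called *alternatives*.

Let $c\in\mathbb R^S$ list the on-path costs of DM$^i$, let $P$ be the matrix of on-path rows, and put $V=(I-\beta P)^{-1}c$. By the Bellman equation, DM$^i$ is content if and only if, at every state $x$, every alternative with cost $c'$ and row $p$ satisfies
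$$c'\ \ge\ \theta_x(p):=V_x-\beta p\cdot V=c_x+\beta(P_x-p)\cdot V. \tag{1}$$
Equality has probability zero. Hence best replies are almost surely unique, which we assume throughout.

## III. Prevalence of Weak Acyclicity

### A. The Effect of Controlled Transitions

Given the on-path matrix $P$, the DMs are content independently of each other, each with probability
$$q(P)=E\prod_x\Big(E_p\,e^{-\psi(\theta_x(p))}\Big)^{m-1}, \tag{2}$$
where the outer expectation is over $c$. By symmetry among the $m^S$ policies of a DM, the mean of $q(P)$ is $m^{-S}$. On the other hand,
$$E|\Pi_{\rm eq}|=E\big[(m^Sq(P))^N\big].$$
All DMs share $P$, so any dependence of $q$ on $P$ makes this expectation grow exponentially.

This calculation does not show that an equilibrium exists. The $m^{SN}$ joint policies are assembled from only $Sm^N$ pairs, and the expectation could be carried by rare games. Nor does it say whether equilibria can be reached.

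### B. The Main Result

**Theorem 1.** *Let Assumption 1 hold. For every $S\ge2$, there exist $m_0<\infty$ and $\beta_0>0$, depending only on $S$, with the following property. If $m\ge m_0$ or $\beta\le\beta_0$, then there exists $\kappa>0$ such that, w.h.p.,*

*(i) $|\Pi_{\rm eq}|\ge e^{\kappa N}$;*

*(ii) there is a strict best reply path from every $\pi\notin\Pi_{\rm eq}$ to every $\pi^*\in\Pi_{\rm eq}$.*

*In particular, the game is w.h.p. weakly acyclic under strict best replies.*

*Proof:* See Appendices A and B. ∎

The proof of (i) finds a matrix $P$ with $q(P)>m^{-S}$ that treats all states alike. The symmetry ensures that no subset of states requires data too rare to be present in the game.

For (ii), we show that two joint policies differing in one DM cannot both leave almost everyone content. Hence, after at most one step, a positive fraction of the DMs can move. Their moves may initially affect only some states. We spread the changes to all states through the continuation costs, which provides enough independence to steer toward any equilibrium.

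Theorem 1(iii) of [1] applies to games that are weakly acyclic under strict best replies and in which every state can be reached from every state. It states that the baseline policies of decentralized Q-learning [1, Algorithm 1] converge almost surely to a deterministic equilibrium. The tolerances and experimentation probabilities must be sufficiently small, and the exploration phases must grow sufficiently fast. All transition probabilities in our model are almost surely positive, so we obtain the following.

**Corollary 1.** *Under the conditions of Theorem 1, w.h.p. the game is one in which decentralized Q-learning, with parameters so chosen, converges almost surely to a deterministic equilibrium from every initial joint policy.*

**Remark 1.** For $\beta=0$, a deterministic equilibrium exists with limiting probability $(1-1/e)^S$. The limit therefore jumps to one as soon as the DMs give a small positive weight to the future.

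## IV. Limits of Weak Acyclicity

### A. Patient Decision Makers and Many States

The conditions in Theorem 1 cannot simply be dropped.

**Theorem 2.** *Let Assumption 1 hold. For every $m\ge2$, there exist $S_0<\infty$ and $\beta_1<1$ with the following property. If $S\ge S_0$ and $\beta\ge\beta_1$, then there exists $\kappa>0$ such that, w.h.p.,*

*(i) $|\Pi_{\rm eq}|\ge e^{\kappa N}$;*

*(ii) there are at least $e^{\kappa N}$ disjoint sets of four non-equilibrium joint policies, each closed under multi-DM strict better replies.*

*In particular, w.h.p. the game is not weakly acyclic in any of the four senses of Definition 1.*

*Proof:* See Appendix C. ∎

The construction uses a nearly absorbing state which is cheap for the DMs but, from most states, takes a long time to reach. At one special state, four joint decisions lead to it almost immediately. Losing this shortcut is so costly that $N-2$ DMs are content at all four, while the remaining two play matching pennies.

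Together, Theorems 1 and 2 exhibit a transition in the discount factor. For any $m$ and any $S\ge S_0$, the probability of weak acyclicity tends to one for small $\beta>0$ and to zero for $\beta$ near one.

### B. Obstructions Involve Few Decision Makers

**Theorem 3.** *Let Assumption 1 hold. For all $S,m,\beta$, there exists $K<\infty$, independent of $N$, such that w.h.p. every joint policy $\pi$ satisfies at least one of the following:*

*(i) every equilibrium can be reached from $\pi$ by a multi-DM strict best reply path;*

*(ii) there is a set of at most $K$ DMs outside of which no DM switches on any such path starting at $\pi$.*

*Proof:* See Appendix D. ∎

Consider the best reply process with inertia [1], [2], in which each discontent DM independently switches to its best reply with a probability in $(0,1)$. If $\Pi_{\rm eq}\ne\emptyset$, Theorem 3 shows that each recurrent class is either a single equilibrium or involves switches by at most $K$ DMs. Thus, even in the setting of Theorem 2, w.h.p. the game is such that, almost surely, all but at most $K$ DMs eventually stop switching.

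## V. An Example: Two States

Let $S=2$, and let $P$ exchange the two states. Then $V_2-V_1=(c_2-c_1)/(1+\beta)$, and (1) becomes
$$\theta_1(p)=(1-s)c_1+sc_2,\qquad s=\frac{\beta p_1}{1+\beta},$$
with a symmetric expression for $\theta_2$. A low cost at either state thus helps a DM to be content at both.

For $m=2$, condition on the two alternative rows. The two differences $c'-\theta_x(p)$ are then centered, jointly Gaussian and positively correlated. They are both positive with probability greater than $1/4$, so $q(P)>1/4$. For general $m$, the strict convexity of $\psi$ and inequality (4) below give $q(P)>m^{-2}$.

By Lemma 2 below, a random two-state game therefore has exponentially many deterministic equilibria w.h.p., for every $m\ge2$ and every $\beta\in(0,1)$.

## VI. Concluding Remarks

Weak acyclicity of a stochastic game need not come from aligned costs. Shared control of the state can be enough to produce it. The same coupling can also destroy it, by making a small cycle acceptable to all the DMs outside the cycle.

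Our results do not locate the boundary between the two regimes. For $S\ge3$, they also leave open whether deterministic equilibria exist w.h.p. for all $m$ and $\beta$. We make no claim about the time needed to learn an equilibrium.

## Appendix A: Existence of Deterministic Equilibria

Let $D(\cdot\|\cdot)$ denote relative entropy. For a measure on a product space indexed by $\mathbb X$, a subscript $A\subset\mathbb X$ denotes its marginal. Put $n=N-2$.

**Lemma 1.** *Let $\lambda=\bigotimes_x\lambda_x$ and $\nu$ be probability measures, and let $G$ be a set, none depending on $N$. Suppose that $\nu(G)=1$ and*
$$D_A:=D(\nu_A\|\lambda_A)<|A|\log m\quad\text{for all nonempty }A\subset\mathbb X. \tag{3}$$
*For each $x$, draw $M$ samples from $\lambda_x^{\otimes n}$, all independently, where $(\log M)/N\to\log m$. Then, for some $\kappa>0$, w.h.p. there are at least $e^{\kappa N}$ ways of selecting one sample for each $x$ so that the resulting tuple lies in $G^n$.*

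*Proof:* Choose $\delta>0$ with $D_A+2\delta<|A|\log m$ for all nonempty $A$. Let $h_A$ be the density of $\nu_A^{\otimes n}$ with respect to $\lambda_A^{\otimes n}$. Let $T$ be the subset of $G^n$ on which $h_A\le e^{n(D_A+\delta)}$ for all nonempty $A$. By the law of large numbers, $\nu^{\otimes n}(T)\to1$.

Let $Z$ be the sum of $h_{\mathbb X}1_T$ over the $M^S$ selections. Then $EZ=(1-o(1))M^S$. Selections sharing no sample contribute independent terms. For two selections sharing exactly the samples indexed by $A\neq\emptyset$, integrating out the unshared samples of the second bounds the expected product of their terms by
$$E[h_{\mathbb X}1_Th_A]\le e^{n(D_A+\delta)}.$$
Consequently,
$$\operatorname{Var}Z\le\sum_{A\ne\emptyset}M^{2S-|A|}e^{n(D_A+\delta)}=o(M^{2S}).$$
Thus $Z\ge M^S/2$ w.h.p. Each term is at most $e^{n(D_{\mathbb X}+\delta)}$, so at least $e^{\delta N/2}$ terms are nonzero. ∎

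We apply Lemma 1 through the following *block construction*. Greedily choose $\mathcal C\subset\mathbb U^{N-2}$ with pairwise Hamming distances at least three and $|\mathcal C|\ge m^{N-2}/(Nm)^2$. For $x\in\mathbb X$ and $w\in\mathcal C$, make these definitions.

- The *block* $(x,w)$ consists of the $m^2$ pairs $(x,(u^1,u^2,w))$.
- Its *core data* are the rows and the costs $c^1,c^2$ on these pairs.
- For $i\ge3$, the *private data* of DM$^i$ are the costs $c^i$ on the $i$-lines through the block, and the rows on those lines outside the block.

All these collections are disjoint, and hence independent. Suppose that, at each state, we impose a condition on the core data whose probability is positive and independent of $N$. W.h.p., at least $M=\lfloor|\mathcal C|/N\rfloor$ blocks at each state satisfy it. The private data of the first $M$ such blocks provide independent samples as in Lemma 1.

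**Lemma 2.** *Let the stochastic matrix $P^*$ be invariant under the cyclic relabeling $x\mapsto x+1 \pmod S$. If $q(P^*)>m^{-S}$, then $|\Pi_{\rm eq}|\ge e^{\kappa N}$ w.h.p., for some $\kappa>0$.*

*Proof:* Let $\lambda_x$ be the law of one on-path cost together with the costs and rows of $m-1$ alternatives. Let $G$ be the event that (1) holds for every stochastic matrix whose rows are within $\ell^1$-distance $\eta$ of those of $P^*$. Since equality in (1) has probability zero, $\lambda(G)\to q(P^*)$ as $\eta\downarrow0$. Fix $\eta$ with $\lambda(G)>m^{-S}$, and let $\nu=\lambda(\cdot\,|G)$. Then $D_{\mathbb X}<S\log m$.

We next use an argument of the type underlying Han's inequality [13]. Set $D_\emptyset=0$. Because $\lambda$ is a product measure, $D_{A\cup B}+D_{A\cap B}-D_A-D_B$ is a conditional mutual information, and is nonnegative. Hence the maximizers of $D_A-|A|D_{\mathbb X}/S$ are closed under unions. The largest maximizer is invariant under cyclic relabeling, so it is $\emptyset$ or $\mathbb X$. The maximum is therefore zero, which proves (3).

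At state $x$, impose the following core condition. The row at $(u^1,u^2)=(1,1)$ is within $\eta$ of $P_x^*$. The costs $c^1,c^2$ lie in $[0,1]$ at that pair and exceed $1/(1-\beta)$ on the rest of the block.

Apply Lemma 1 to the private data on the lines through the pairs $(x,(1,1,w))$. Each selection $(w_x)$ that it supplies defines a joint policy $\pi(x)=(1,1,w_x)$. DM$^1$ and DM$^2$ are content by the core condition, and the other DMs are content by the definition of $G$. ∎

We will use the standard Gaussian facts that $0<\psi''<1$ and $0\le\psi(t)\le C(1+t^2)$. Since $(\log\psi')''=\psi''-1<0$, the function $\psi'$ is log-concave, and so is its integral $\psi$.

For large $m$, define $a=a_m>0$ by $m\psi(-a)=1$. As $m\to\infty$, the relation $F(-a)\sim f(a)/a$ shows that each of
$$m\psi(-a+t/a),\qquad mF(-a+t/a),\qquad \frac ma f(-a+t/a)$$
converges to $e^t$, locally uniformly in $t$.

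**Lemma 3.** *Let $P^\circ$ have zero diagonal and all other entries equal to $1/(S-1)$. There exists $\beta_*>0$, depending only on $S$, such that $q(P^\circ)>m^{-S}$ for all $m\ge2$ and $0<\beta\le\beta_*$.*

*Proof:* For this matrix,
$$\theta_x(p)=c_x+\tau(P^\circ_x-p)\cdot c,\qquad \tau=\frac{\beta}{1+\beta/(S-1)}\le\beta.$$
In (2), change the law of each $c_x$ to that of the minimum of $m$ independent standard normals. This law has density $me^{-(m-1)\psi}$ with respect to the standard normal law, and under it $m\psi(c_x)$ is a unit exponential variable. Jensen's inequality gives
$$\log\big(m^Sq(P^\circ)\big)\ge S\,\frac{m-1}{m}\,\big(1-\Phi_m(\tau)\big), \tag{4}$$
where, under the new law,
$$\Phi_m(\tau):=mE\,\psi\big(c_1+\tau(P_1^\circ-p)\cdot c\big).$$
The function $\Phi_m$ is convex, $\Phi_m(0)=1$, and
$$\Phi_m'(0)=-\frac mS\operatorname{Cov}(\psi'(c_1),c_1)<0.$$
This proves the claim for any fixed $m$. By convexity, it remains to find one $\tau_0>0$ such that $\Phi_m(\tau_0)<1$ for all large $m$.

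Put $\varphi_m(t)=m\psi(-a+t/a)$. Realize the costs as $c_x=-a+t_x/a$, where $t_x=\varphi_m^{-1}(e_x)$ and the $e_x$ are independent unit exponentials. Then $t_x\to g_x:=\log e_x$.

For large $m$, concavity of $\log\varphi_m$ gives $\varphi_m(t)\le e^{2t}$ for $t\ge0$, and $\varphi_m(t)\le e^{t/2}$ for $t\le0$. Convexity of $\varphi_m$ gives $\varphi_m(t)\ge8(t-3)$. Hence
$$(t_x)_+\le3+e_x/8,\qquad e^{(t_x)_-}\le\max\{1,e_x^{-2}\}.$$
For $0\le\tau\le1/8$, it follows that
$$\varphi_m\big(t_1+\tau(P_1^\circ-p)\cdot t\big)\le\prod_xe^{2(t_x)_++2\tau(t_x)_-}\le\prod_xe^{6+e_x/4}\max\{1,e_x^{-1/2}\}.$$
The right side is integrable. Therefore
$$\Phi_m(\tau)\to\Phi_\infty(\tau):=E\exp\big(g_1+\tau(P_1^\circ-p)\cdot g\big).$$
We have $\Phi_\infty(0)=1$, and the right derivative of $\Phi_\infty$ at zero is $-\operatorname{Cov}(e^{g_1},g_1)/S<0$. Any sufficiently small $\tau_0>0$ will do. ∎

**Lemma 4.** *Let $P^{\rm cyc}$ send each state $x$ to $x+1\pmod S$. There exists $m_*$, depending only on $S$, such that $q(P^{\rm cyc})>m^{-S}$ for all $m\ge m_*$ and $\beta_*\le\beta<1$.*

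*Proof:* It suffices to prove $\liminf m^Sq(P^{\rm cyc})>1$ along any sequence with $m\to\infty$ and with discount factors converging in $[\beta_*,1]$.

For $g\in\mathbb R^S$, let $\bar g$ be the mean of its entries and let $v=g-\bar g\mathbf 1$. Substitute $c_x=g_x-\beta v_{x+1}$ in (2). This linear map fixes $\mathbf 1$ and acts as $I-\beta P^{\rm cyc}$ on vectors with zero sum. Its determinant is therefore
$$R=1+\beta+\dots+\beta^{S-1}.$$
Moreover, $V=v+\bar g\mathbf 1/(1-\beta)$, so $\theta_x(p)=g_x-\beta p\cdot v$. Thus
$$q(P^{\rm cyc})=R\int\prod_xf(g_x-\beta v_{x+1})\big(1-E_pF(g_x-\beta p\cdot v)\big)^{m-1}dg.$$

Replace $g$ by $-a\mathbf 1+g/a$ and apply Fatou's lemma. With $\beta$ now denoting the limiting discount factor, and $L:=E_pe^{-\beta p\cdot v}$, we obtain
$$\liminf m^Sq(P^{\rm cyc})\ge R\int\exp\Big(\sum_xg_x-L\sum_xe^{g_x}\Big)dg=R\,E[L^{-S}]. \tag{5}$$
In the last expectation, the $g_x$ are independent with density $e^{t-e^t}$, whose variance is $\zeta(2)=1.6449\ldots$ The equality follows from the volume-preserving substitution $g\mapsto g+(\log L)\mathbf 1$, which leaves $v$ unchanged.

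We claim that
$$E[L^{-S}]\ge1-b\beta^2\,\frac{S-1}{S},\qquad b:=\frac{2e\,\zeta(2)}9=0.9936\ldots<1. \tag{6}$$
Put $y=\beta v$, so that $\sum_xy_x=0$ and $E\sum_xy_x^2=\beta^2(S-1)\zeta(2)$.

If $S=2$, then $L=\sinh(y_1)/y_1\le e^{y_1^2/6}$. Hence $E[L^{-2}]\ge1-\beta^2\zeta(2)/6$, which implies (6).

For $S\ge3$, we use the classical simplex identity $E_p(p\cdot r)^{-S}=\prod_xr_x^{-1}$, valid for positive vectors $r$. Together with $e^{-t}\le(1+t/S)^{-S}$ for $t>-S$, it gives
$$L^{-S}\ge\prod_xk(y_x),\qquad k(t):=e^{-t}(1+t/S)_+^S\in[0,1].$$
(If some $y_x\le-S$, this inequality is trivial.) We have $k(0)=1$ and
$$|k'(t)|=\frac{|t|}Se^{-t}(1+t/S)_+^{S-1}\le\frac{|t|}S\,e\Big(1-\frac1S\Big)^{S-1}\le\frac{4e|t|}{9S}.$$
Therefore $L^{-S}\ge1-\frac{2e}{9S}\sum_xy_x^2$, proving (6).

Finally, the last term of $R$ is its smallest, so
$$1-\frac1R=\beta\,\frac{1+\dots+\beta^{S-2}}{R}\ge\beta\,\frac{S-1}S.$$
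Since $b\beta^2<\beta$, (6) gives $E[L^{-S}]>1/R$. The lemma follows from (5). ∎

## Appendix B: Proof of Theorem 1

**Lemma 5.** *Suppose that $m$ is sufficiently large in terms of $S$, or that $\beta$ is sufficiently small in terms of $S$ and $m$. Then there exists $\epsilon>0$ such that, w.h.p., of any two joint policies differing in exactly one DM, at least one has at least $\epsilon N$ discontent DMs.*

*Proof:* Let $\pi,\pi'$ differ only in DM$^i$. Together they have $k$ distinct on-path pairs, where $S+1\le k\le2S$. For $j\ne i$, the $j$-lines through these pairs are disjoint.

We will give a necessary condition for DM$^j$ to be content at both joint policies, with probability at most a constant $r<m^{-S}$. It involves only the costs $c^j$ and the alternative rows on these lines, so the conditions for different $j$ are independent. The probability that the lemma fails is then at most
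$$m^{SN}\,Nm^S\binom{N-1}{\lceil2\epsilon N\rceil}r^{\,N-1-\lceil2\epsilon N\rceil}, \tag{7}$$
which tends to zero for small $\epsilon$.

*Small $\beta$.* Let $c_1,\dots,c_k$ be the on-path costs of DM$^j$. By (1), on each line the on-path cost can exceed an alternative cost by at most $2\beta\max_l|c_l|/(1-\beta)$. As $\beta\downarrow0$, the probability of this event tends to $m^{-k}<m^{-S}$.

*Large $m$.* Let $\eta=1/(4S+1)$. For each of the $k$ lines and each state $z$, take the least cost of an alternative on that line whose row satisfies $p_z\ge1-\eta$. Use $+\infty$ if there is none. Let $W$ be the largest of these $kS$ numbers. It is independent of the on-path costs.

The row condition has probability $\eta^{S-1}$, so
$$\Pr[F(W)>s]\le kS(1-\eta^{S-1}s)^{m-1},\qquad0\le s<1.$$
Hence $E[F(W)^k]\le C_Sm^{-k}$, with $C_S$ depending only on $S$.

Suppose that $W<\infty$ and DM$^j$ is content at $\pi$. Let $c_{\min}$ be the least of the $k$ on-path costs, and put $\Delta=V_{\max}-V_{\min}$. Choosing $z$ to minimize $V$, we obtain from (1) that
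$$V_x\le W+\beta(V_{\min}+\eta\Delta)\quad\text{for all }x.$$
Since $(1-\beta)V_{\min}\ge c_{\min}$, this gives $(1-\eta)\Delta\le W-c_{\min}$. Therefore $c_{\min}\le W$, and
$$c_x\le V_x-\beta V_{\min}\le W+\frac{W-c_{\min}}{4S}. \tag{8}$$
If DM$^j$ is also content at $\pi'$, the final bound in (8) holds for all $k$ on-path costs.

Log-concavity of $F$ implies, for $c\le W$, that
$$F\Big(W+\frac{W-c}{4S}\Big)\le F(W)\Big(\frac{F(W)}{F(c)}\Big)^{1/(4S)}.$$
Given $W$, the necessary condition thus has probability at most
$$k\int_{-\infty}^WF(W)^{k-1}\Big(\frac{F(W)}{F(c)}\Big)^{1/2}dF(c)=2kF(W)^k.$$
This bound is trivially valid if $W=\infty$. We may take $r=4SC_Sm^{-S-1}$, which is less than $m^{-S}$ for large $m$, regardless of $\beta$. ∎

**Lemma 6.** *For all $S,m,\beta$ and every $\epsilon>0$, w.h.p. every joint policy with at least $\epsilon N$ discontent DMs has a strict best reply path to every equilibrium.*

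*Proof:* For nonempty $A\subset\mathbb X$, an *$(A,d,\epsilon)$-fan with center $\pi$* is a family of at least $\epsilon N$ joint policies $\sigma_j$ such that:

- $\sigma_j$ differs from $\pi$ exactly in a set $I_j$ of at most $d$ DMs;
- the sets $I_j$ are pairwise disjoint;
- $\sigma_j(x)\ne\pi(x)$ if and only if $x\in A$.

This definition does not involve the random data. There are $e^{O(N\log N)}$ fans, so failure probabilities of order $e^{-\Omega(N^2)}$ can be summed over all of them. Below, $\epsilon_1=\min\{\epsilon,1/(8d)\}$. The *first alternative* of DM$^k$ is obtained by adding one to its decision, modulo $m$.

**Step 1: A uniform regularity property.** There exist $K_0,\eta>0$ such that the following holds w.h.p. For every pair $(x,u)$, every $r\in[0,1]^S$ with $\max r-\min r\ge1-\beta$, and every $s\in[0,1]$, all but at most $N/(4S)$ DMs $k$ satisfy two conditions:

- the costs $c^k$ on the $k$-line through $(x,u)$ lie in $[-K_0,K_0]$;
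- the row $p$ of the first alternative satisfies $|p\cdot r-s|\ge\eta$.

Indeed, $p\cdot r$ has no atoms and $(r,s)$ ranges over a compact set. Hence $\Pr[|p\cdot r-s|<3\eta]\to0$ uniformly as $\eta\downarrow0$. Choose $\delta>0$ with $2m\delta^{1/(4S)}<1$. Then choose $K_0,\eta$ so that a given DM violates the conditions, with $3\eta$ in place of $\eta$, with probability at most $\delta$.

Violations are independent across DMs, so more than $N/(4S)$ occur with probability at most $2^N\delta^{N/(4S)}$. Summing over the $Sm^N$ pairs and a finite $\eta$-net of values $(r,s)$, in the maximum norm, proves the claim.

**Step 2: Spreading a fan to more states.** Given $d,\epsilon$, there exists $\epsilon'>0$ such that the following holds w.h.p. For every $(A,d,\epsilon)$-fan with $A\ne\mathbb X$, there is an $(A',d+1,\epsilon')$-fan with the same center and $A'\supsetneq A$. Each of its members is obtained from a member of the first fan by one strict best reply.

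Fix a fan with center $\pi$ and retain $\lceil\epsilon_1N\rceil$ members. For large $N$, their sets $I_j$ contain at most $N/4$ DMs. Let $B=\mathbb X\setminus A$, and condition on all rows and on all costs at states in $B$.

For $x\in B$, write $P_x=P[\,\cdot\,|x,\pi(x)]$. Define $r$ by $r_x=1$ on $A$ and $r_x=\beta P_x\cdot r$ on $B$. Then $0\le r_x\le\beta$ on $B$. Fix $x_0\in B$. Call DM$^k$ *usable* if:

- $k$ belongs to no $I_j$;
- its costs on the $k$-lines through $(x,\pi(x))$, $x\in B$, lie in $[-K_0,K_0]$;
- its first alternative $(c',p)$ at $x_0$ satisfies $|(p-P_{x_0})\cdot r|\ge\eta$.

Usability is determined by the conditioning. On the event of Step 1, at least $N/2$ DMs are usable. It therefore suffices to bound the conditional failure probability when there are at least $N/2$ usable DMs.

For usable $k$ and $t\in\mathbb R$, define $V^t$ by
$$V^t_x=t\quad(x\in A),\qquad V^t_x=c^k(x,\pi(x))+\beta P_x\cdot V^t\quad(x\in B).$$
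Then $V^t=V^0+tr$ and $|V^0|_\infty\le K_0/(1-\beta)$. For a sufficiently large constant $T$, one of $t=\pm T$ satisfies
$$2K_0+\frac{2(K_0+1)}{1-\beta}+\beta t(p-P_{x_0})\cdot r<0. \tag{9}$$
Fix that $t$. Let $\mathcal E_{jk}$ be the event that, at every pair on the $k$-lines through $(x,\sigma_j(x))$, $x\in A$, the cost $c^k$ is within one of $t-\beta\tilde p\cdot V^t$, where $\tilde p$ is the row of that pair.

These target values are uniformly bounded, so $\mathcal E_{jk}$ has conditional probability at least a constant $p_1>0$. For $j\ne j'$ and $x\in A$, the decisions $\sigma_j(x)$ and $\sigma_{j'}(x)$ differ in a coordinate other than $k$. Thus the events $\mathcal E_{jk}$ involve disjoint sets of costs and are independent.

Suppose that $\mathcal E_{jk}$ occurs. Take any policy of DM$^k$ agreeing with $\pi^k$ on $B$, and let $J$ be its cost vector against $\sigma_j^{-k}$. Its policy evaluation equation holds at $V^t$ up to an error of one, so $|J-V^t|_\infty\le1/(1-\beta)$. Consequently, $c'+\beta p\cdot J-J_{x_0}$ is at most the left side of (9), and the policy is not optimal. The best reply of DM$^k$ at $\sigma_j$ therefore changes a decision in $B$.

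Take a maximal matching among the index pairs $(j,k)$ for which $\mathcal E_{jk}$ occurs. If its size is less than $\epsilon_1N/2$, there are at least $\epsilon_1N/2$ indices $j$ and at least $N/4$ usable DMs between which no event occurs. This has probability at most
$$4^N(1-p_1)^{\epsilon_1N^2/8}.$$
Otherwise, perform the best reply for each matched $(j,k)$. At least a fraction $2^{-S}$ of the resulting joint policies differ from $\pi$ on the same set $A'\supsetneq A$. They form the required fan.

**Step 3: Moving the center.** Given $d,\epsilon$, the following holds w.h.p. For every $(\mathbb X,d,\epsilon)$-fan with center $\pi$, and every $\pi'$ agreeing with $\pi$ outside one DM$^i$, there is an $(\mathbb X,1,1/2)$-fan with center $\pi'$. Each of its members is reachable from a member of the first fan by a strict best reply path.

Condition on all rows. At any given joint policy, a prescribed policy is the best reply of a given DM with probability at least a constant $p_0>0$. It suffices that the prescribed decisions have costs in $[0,1]$ and all other decisions have costs above $1/(1-\beta)$.

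Retain at least $\epsilon_1N/2$ members such that no $I_j$ contains $i$ and $|\{i\}\cup\bigcup_jI_j|\le N/4$. For each $k$ outside this union, let $\bar\pi^k(x)=\pi^k(x)+1\pmod m$. Consider the following switches, starting from $\sigma_j$:

1. DM$^k$ switches to $\bar\pi^k$.
2. DM$^i$ switches to $\pi'^i$, if $\pi'\ne\pi$.
3. The DMs in $I_j$ return to their policies in $\pi$, one at a time in increasing order.

The endpoint is $(\bar\pi^k,\pi'^{-k})$. No DM moves twice, so this is a strict best reply path with probability at least $p_0^{d+2}$.

These events are independent over $(j,k)$, because no DM uses the same line in two of them. For DM$^k$, different indices $j$ are distinguished at every state by a coordinate in $I_j$. For a DM in $I_j$, different indices $k$ are distinguished at every state by coordinate $k$. For DM$^i$, one of these two distinctions applies.

The probability that at least $N/4$ indices $k$ fail for every $j$ is thus at most
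$$2^N(1-p_0^{d+2})^{\epsilon_1N^2/8}.$$
Otherwise at least $N/2$ endpoints are reachable, and they form the required fan.

**Step 4: Reaching an equilibrium.** Suppose that $\pi$ has at least $\epsilon N$ discontent DMs. The joint policies obtained from their individual best replies include an $(A,1,2^{-S}\epsilon)$-fan for some nonempty $A$. At most $S-1$ applications of Step 2 give a fan with $A=\mathbb X$.

Now apply Step 3 one or more times to move the center, one DM at a time, to a given $\pi^*\in\Pi_{\rm eq}$. After the first application, the fan parameters remain $(\mathbb X,1,1/2)$. Hence only a bounded number of high probability events are used. A member of the last fan differs from $\pi^*$ in one DM, whose strict best reply leads to $\pi^*$. ∎

*Proof of Theorem 1:* Choose $m_0\ge m_*$ large enough for Lemma 5. Choose $\beta_0\le\beta_*$ small enough for Lemma 5 for each of the finitely many $m<m_0$. Part (i) follows from Lemmas 2–4.

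If $\pi\notin\Pi_{\rm eq}$, a strict best reply leads from $\pi$ to some $\pi'$. By Lemma 5, one of $\pi,\pi'$ has at least $\epsilon N$ discontent DMs. Lemma 6 then gives (ii). ∎

## Appendix C: Proof of Theorem 2

Fix two states $y,z$, and let $B=\mathbb X\setminus\{y,z\}$. For $t\in(0,1)$, define $P^*$ as follows. From $y$ and $z$, the next state is $y$. From a state in $B$, the next state is $y$ with probability $t$, and is otherwise uniform on $B$.

We use the block construction. In a block at $z$, call the four pairs with $(u^1,u^2)\in\{1,2\}^2$ *active*. In a block at any other state, only the pair with $(u^1,u^2)=(1,1)$ is active. Selecting one block at each state thus defines four joint policies.

For a DM$^i$ with $i\ge3$, let $\lambda_x$ be the law of its private data on the lines through the active pairs of a block at $x$. Its on-path costs are denoted by $c_y$, by $c_x$ for $x\in B$, and by $c_{z,1},\dots,c_{z,4}$. We construct a law $\nu$ satisfying (3) under which this DM is content at all four joint policies.

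### A. The On-Path Costs

Let $\xi_1,\dots,\xi_m$ be independent standard normals with average $\bar\xi$, and put
$$Y=\sqrt{\frac m{m-1}}\,\Big(\min_l\xi_l-\bar\xi\Big)\le0.$$
This variable is independent of $\bar\xi$, and $Y+\bar\xi\le\min_l\xi_l$. It is the minimum of $m$ dependent standard normals, so its density is at most $mf$. Its relative entropy with respect to the standard normal law is therefore at most $\log m$.

For $b>0$, let $\gamma_y$ be the law of $b+Y$, and let $\gamma_B$ be the normal law with mean $2b$ and variance $1/m$. For all sufficiently small $b$,
$$D(\gamma_y\|F)\le\log m+bEY+b^2/2<\log m, \tag{10}$$
$$D(\gamma_B\|F)+(m-1)E\,\psi\big(b+\min_l\xi_l\big)<\log m. \tag{11}$$
To verify (11), note that its left side at $b=0$ equals
$$\frac12\Big(\log m-1+\frac1m\Big)+1-\frac1m=\frac12\Big(\log m+1-\frac1m\Big)<\log m.$$
Fix such a $b$. Then fix $t$ so small that
$$D(\gamma_y\|F)+(m-1)\psi(b-b/t)<\log m,\qquad4(m-1)E\,\psi(\xi_1-b/t)<\log m. \tag{12}$$
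Both $b$ and $t$ depend only on $m$.

Under $\nu$, let the on-path costs be independent, with $c_y\sim\gamma_y$, $c_x\sim\gamma_B$ for $x\in B$, and $c_{z,\ell}$ standard normal. Let the alternative rows be uniform, independently of each other and of these costs.

### B. The Alternative Costs

For the $\ell$-th joint policy and the matrix $P^*$, put $U=V-V_y\mathbf 1$. Let $\bar c$ be the average of $c_x$ over $B$. Direct calculation gives
$$U_y=0,\qquad U_z=c_{z,\ell}-c_y,\qquad U_x=\bar U+c_x-\bar c\quad(x\in B),$$
where $\bar U=(\bar c-c_y)/(1-\beta(1-t))$. The thresholds in (1) are
$$\theta_x^\ell(p)=c_y+U_x-\beta p\cdot U.$$

Let $S\to\infty$ and $\beta\to1$, at arbitrary relative rates. In $L^2$, we have $\bar c\to2b$ and $\bar U\to(2b-c_y)/t\ge b/t$. Also,
$$p\cdot U-\bar U=\sum_{x\in B}p_x(c_x-\bar c)+p_z(c_{z,\ell}-c_y)-(p_y+p_z)\bar U\to0$$
in $L^2$, since $E\sum_xp_x^2=2/(S+1)$. Hence, for each $\ell$, the thresholds have the $L^2$ limits
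$$\begin{aligned}
\theta_y^\ell&\to c_y-(2b-c_y)/t\ \le\ b-b/t,\\
\theta_z^\ell&\to c_{z,\ell}-(2b-c_y)/t\ \le\ c_{z,\ell}-b/t,\\
\theta_x^\ell&\to c_y+c_x-2b\qquad(x\in B).
\end{aligned} \tag{13}$$
The last limit has the law of $b+Y+\bar\xi$, which is at most $b+\min_l\xi_l$.

For an alternative on the $\ell$-th line at $z$, let $\bar\theta=\theta_z^\ell(p)$. For an alternative at $x\ne z$, let $\bar\theta=\max_\ell\theta_x^\ell(p)$. Define $H_x$ as the relative entropy of the on-path costs at $x$ with respect to their standard normal law, plus the sum of $E\psi(\bar\theta)$ over the alternatives at $x$.

The function $\psi$ is continuous, increasing and of at most quadratic growth, and $H_x$ is the same for all $x\in B$. Thus (11)–(13) yield $S_0$ and $\beta_1$, depending only on $m$, such that
$$H_x<\log m\quad\text{for all }x \tag{14}$$
whenever $S\ge S_0$ and $\beta\ge\beta_1$.

Fix such $S$ and $\beta$. Enlarge each $\bar\theta$ by also maximizing over all stochastic matrices whose rows are within $\ell^1$-distance $\eta$ of those of $P^*$. The change is at most a constant times $\eta$ times the largest absolute on-path cost. Hence (14) persists for some $0<\eta<(1-\beta)/4$.

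To complete the definition of $\nu$, let the alternative costs be conditionally independent, each standard normal conditioned to exceed its $\bar\theta$. Let $G$ be the event that all these inequalities hold, so that $\nu(G)=1$.

Conditioning a standard normal to exceed $\bar\theta$ gives relative entropy $\psi(\bar\theta)$. Given the on-path costs outside $A$, the conditional law of the data in $A$ therefore has expected relative entropy $\sum_{x\in A}H_x$ with respect to $\lambda_A$, by the chain rule. Convexity of relative entropy gives
$$D_A\le\sum_{x\in A}H_x<|A|\log m,$$
which is (3).

### C. The Two Remaining Decision Makers

Impose the following core conditions, which have positive probability.

- Each active row at $x$ is within $\eta$ of $P_x^*$.
- The costs $c^1,c^2$ lie in $[0,1]$ at active pairs, and exceed $1/(1-\beta)$ on the rest of the block.
- At the active pairs of $z$, we have $c^1\le1/4$ and $c^2\ge3/4$ if $u^1=u^2$. The roles of $c^1$ and $c^2$ are reversed if $u^1\ne u^2$.

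W.h.p., Lemma 1 supplies exponentially many selections of blocks for which every DM$^i$, $i\ge3$, is content at all four joint policies. Different selections give disjoint sets of joint policies.

At each of the four, the discounted costs of DM$^1$ and DM$^2$ lie in $[0,1/(1-\beta)]$. The DM with the higher cost at $z$ can save at least $1/2$ there by moving to its other active pair. The continuation term changes by at most $2\eta/(1-\beta)<1/2$. Hence that DM is discontent, and none of the four is an equilibrium.

A policy of DM$^1$ or DM$^2$ that selects an inactive pair at some state costs more than $1/(1-\beta)$ from that state, so it is not a better reply. Thus individual and simultaneous strict better replies stay within the four joint policies. This proves (ii).

For (i), change the core condition at $z$ so that $c^1,c^2$ lie in $[0,1]$ at $(1,1)$ and exceed $1/(1-\beta)$ elsewhere in the block. Each selection supplied by Lemma 1 then gives an equilibrium. ∎

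## Appendix D: Proof of Theorem 3

**Lemma 7.** *For all $S,m,\beta$, there exist an integer $K_1$ and $\epsilon>0$ such that the following holds w.h.p. Among any $K_1$ distinct joint policies that agree outside a set of at most $K_1^2$ DMs, one has at least $\epsilon N$ discontent DMs.*

*Proof:* The sunflower lemma [14] states that any family of more than $S!(L-1)^S$ sets of size $S$ contains $L$ sets whose pairwise intersections all coincide. Take $K_1>S!(L-1)^S$, with $L\ge2$ to be chosen, and apply it to the sets of on-path pairs. We obtain joint policies $\pi_1,\dots,\pi_L$ and a nonempty $A\subset\mathbb X$. Their decisions coincide outside $A$ and are pairwise distinct at each state of $A$.

Choose $K_0$ so that $S$ independent standard normals all lie in $[-K_0,K_0]$ with probability at least $1-m^{-S}/4$. Condition on all rows, and consider a DM$^k$ outside the exceptional set. Suppose that its on-path costs outside $A$ lie in $[-K_0,K_0]$.

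By (1), this DM is discontent at $\pi_l$ if its on-path costs in $A$ also lie in that interval and a specified alternative at a state in $A$ costs less than $-2K_0/(1-\beta)$. These $L$ events involve disjoint lines, so they are independent. Each has probability at least some $p_2>0$ not depending on $L$.

Choose $L$ with $(1-p_2)^L\le m^{-S}/4$. Then DM$^k$ is content at all $L$ joint policies with conditional probability at most $m^{-S}/2$, independently over $k$. There are $m^{SN}N^{O(1)}$ families to consider. A union bound as in (7), with $L\epsilon$ in place of $2\epsilon$, completes the proof. ∎

Suppose that the conclusions of Lemmas 6 and 7 hold, with the same $\epsilon$. Let $\mathcal R$ be the set of joint policies reachable from $\pi$ by multi-DM strict best reply paths, including $\pi$ itself. If a member of $\mathcal R$ has at least $\epsilon N$ discontent DMs, Lemma 6 gives (i).

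Otherwise, each member of $\mathcal R$ has fewer than $K_1$ discontent DMs, since $K_1$ of its single-DM successors would contradict Lemma 7. Every step within $\mathcal R$ therefore changes fewer than $K_1$ DMs. If $|\mathcal R|\ge K_1$, the first $K_1$ members found by a breadth-first search from $\pi$ would agree outside at most $K_1^2$ DMs, again contradicting Lemma 7.

Hence $|\mathcal R|<K_1$, and fewer than $K_1^2$ DMs are discontent anywhere in $\mathcal R$. This gives (ii) with $K=K_1^2$. ∎

## References

[1] G. Arslan and S. Yüksel, "Decentralized Q-learning for stochastic teams and games," *IEEE Trans. Automat. Control*, vol. 62, 2017; arXiv:1506.07924.

[2] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[3] K. Goldberg, A. J. Goldman, and M. Newman, "The probability of an equilibrium point," *J. Res. Nat. Bur. Standards*, vol. 72B, 1968.

[4] M. Dresher, "Probability of a pure equilibrium point in n-person games," *J. Combin. Theory*, vol. 8, 1970.

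[5] Y. Rinott and M. Scarsini, "On the number of pure strategy Nash equilibria in random games," *Games Econom. Behav.*, vol. 33, 2000.

[6] B. Amiet, A. Collevecchio, M. Scarsini, and Z. Zhong, "Pure Nash equilibria and best-response dynamics in random games," *Math. Oper. Res.*, vol. 46, 2021.

[7] T. Johnston, M. Savery, A. Scott, and B. Tarbush, "Game connectivity and adaptive dynamics," arXiv:2309.10609.

[8] T. Johnston, M. Savery, A. Scott, and B. Tarbush, "Game connectivity and adaptive dynamics in many-action games," arXiv:2601.05965.

[9] U. Doraszelski and J. F. Escobar, "A theory of regular Markov perfect equilibria in dynamic stochastic games: Genericity, stability, and purification," *Theoretical Economics*, vol. 5, 2010.

[10] B. Yongacoglu, G. Hickey, G. Arslan, L. Pavel, and S. Yüksel, "Satisficing paths to equilibrium, generalized weakly acyclic games, and learning," arXiv:2403.18086.

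[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[12] C. McDiarmid, A. Scott, and P. Withers, "The component structure of dense random subgraphs of the hypercube," *Random Structures Algorithms*, vol. 59, 2021.

[13] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inform. Control*, vol. 36, 1978.

[14] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.
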